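\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm,thmtools,thm-restate,fullpage,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\D}{\mathbf{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\softO}{\widetilde{\mathcal{O}}}
\newcommand{\fhtw}{\mathsf{fhtw}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}
\newcommand{\step}[1]{\smallskip\underline{\em #1}}

\title{Near-Minimum Covers of Query Results}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A cover is a minimal subset of a join result that has the same projections as the result onto the bags of a given decomposition. Kara and Olteanu compute a cover in worst-case optimal time, up to a logarithmic factor. For a decomposition with $k$ bags, their cover can be $\Theta(k)$ times larger than the smallest one. The greedy set cover algorithm guarantees the factor $1+\ln k$.

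We reduce the factor to $\bigO((\log k)^{1/3})$ for all natural join queries, decompositions and databases. Our algorithm is deterministic and has the same data complexity as that of Kara and Olteanu. The guarantee holds against the fractional relaxation, and against this relaxation it is tight for some acyclic queries. For some $\delta>0$ and every large $k$, the factor $(\log k)^\delta$ is NP-hard to achieve for a fixed acyclic query.

We then classify the decompositions that admit exact minimization. If the maximal bags can be arranged into a path decomposition, a smallest cover can be computed with subpolynomial overhead. Otherwise the problem is NP-hard for the query that has one relation per bag.
\end{abstract}

\section{Introduction}

This paper studies how small a cover of a given query result can be. Covers were introduced by Kara and Olteanu~\cite{KO} as single relations from which a join result can be recovered with the help of a decomposition. Their main result concerns a natural join query $Q$, a decomposition $\T$ of fractional hypertree width $\fhtw(\T)$, and a database $\D$. Every cover has size $\bigO(|\D|^{\fhtw(\T)})$, some databases require this size, and a cover can be found in time $\bigO(|\D|^{\fhtw(\T)}\log|\D|)$.

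This settles the exponent, but it leaves the size of the smallest cover on a given database undetermined by a factor of $k$, the number of bags. Kara and Olteanu observe that their query plans may miss the smallest cover, and Example~\ref{ex:plans} shows that the loss can be linear in $k$. We strengthen their result to a guarantee relative to the optimum on every database.

First, we give a size bound that is accurate on each instance. The fractional relaxation of the covering problem determines the size of the smallest cover up to a factor $\bigO((\log k)^{1/3})$. For general set systems with sets of size $k$, the corresponding factor is $\Theta(\log k)$.

Second, this bound can be attained at no extra cost in data complexity. The relaxation has one variable per result tuple, yet we approximate and round it without listing the result.

Third, the dependence on $k$ cannot be removed. The cube root is the true worst-case gap of the relaxation, and some power of $\log k$ is unavoidable in polynomial time unless $\mathrm{P}=\mathrm{NP}$.

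\head{Our contributions} are organized as follows.
\begin{itemize}
\item Section~\ref{sec:size} shows that the largest ratio between the smallest cover and the smallest fractional cover, over all instances with $k\ge2$ bags, is $\Theta((\log k)^{1/3})$.
\item Section~\ref{sec:approx} contains the main theorem: a cover within a factor $\bigO((\log k)^{1/3})$ of the smallest one can be computed in time $\bigO(|\D|^{\fhtw(\T)}\log|\D|)$. It also gives, for every large $k$, a fixed acyclic query for which the factor $(\log k)^\delta$ is NP-hard.
\item Section~\ref{sec:exact} gives a dichotomy for exact minimization. For acyclic queries with the decomposition given by a join tree, the problem is either solvable in almost linear time or NP-hard.
\item Section~\ref{sec:faq} transfers the algorithms to functional aggregate queries with given bag functions.
\end{itemize}
Running times refer to data complexity, whereas the constants in approximation factors are absolute. We have not optimized these constants, and our factor is below $1+\ln k$ only for large $k$. Our hardness proof yields a small $\delta>0$ and does not reach $1/3$.

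\head{Related work.} We draw on work about representations of query results, covering problems, and the rounding of token distributions.

Covers have the same worst-case size as the d-representations of Olteanu and Z\'avodn\'y~\cite{OZ}. Representations that combine several decompositions can have a smaller exponent~\cite{Marx,PANDA,BV}. These are different objects from covers, and their bounds also refer to the worst case. The join covers of~\cite{LMR} approximate the result in Hamming distance, and smallest witnesses~\cite{HS} are subsets of the input. We know of no earlier study of the complexity of minimizing covers in the sense of~\cite{KO}.

Minimizing a cover is a set cover problem with sets of size $k$. The greedy algorithm is within $1+\ln k$ of the fractional optimum~\cite{Johnson,Lovasz}, and to our knowledge nothing of smaller order was known for covers. For general set systems, the factor $\ln k-\bigO(\log\log k)$ is NP-hard~\cite{Trevisan}, so an improvement must use the decomposition. Related objects in software testing are covering arrays on hypergraphs~\cite{Raaphorst} and with forbidden pairs~\cite{Maltais}. Our fractional algorithm uses multiplicative weights~\cite{AHK}, and our exact algorithm is the classical reduction from path covers to flows~\cite{NH}. Our inapproximability proof starts from a hitting set construction in the style of Lund and Yannakakis~\cite{LY}.

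Our rounding analysis borrows from discrete load balancing. Writing a deviation as a weighted sum of rounding errors is due to Rabani, Sinclair and Wanka~\cite{RSW}. Friedrich and Sauerwald~\cite{FS} and Sauerwald and Sun~\cite{SS} control the squared coefficients of this sum, which in our setting leads to a factor $\sqrt{\log k}$. We combine their quadratic potential with a second one, akin to the \emph{spread} that Paterson et al.~\cite{Overhang} compare with the second moment in their cube-root bound on overhang.

\section{Preliminaries}\label{sec:prelim}

\head{Queries and Decompositions.} As in~\cite{KO}, $Q$ is a natural join of distinct relation symbols, and $|\D|$ is the number of tuples in $\D$. A \emph{decomposition} $\T$ of $Q$ is a tree with nodes $[k]=\{1,\dots,k\}$ and attribute sets $B_1,\dots,B_k$, called bags. Each relation schema lies in a bag, and the bags containing any one attribute form a subtree. The width $\fhtw(\T)$ is the largest fractional edge cover number of a bag. For an acyclic query we use, unless stated otherwise, a join tree, whose bags are the relation schemas.

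\head{Covers.} Given $(Q,\T,\D)$, let $J=Q(\D)$ and $P_i=\pi_{B_i}J$. We assume $J\neq\emptyset$, as otherwise the only cover is empty. An \emph{item} is a pair $(i,t)$ with $t\in P_i$, and $N=\sum_i|P_i|$ is the number of items. A tuple $x\in J$ \emph{contains} the $k$ items $(i,\pi_{B_i}x)$. A \emph{cover} is an inclusion-minimal subset of $J$ whose tuples together contain all items. We write $\tau$ for the size of a smallest cover.

\head{Computational Model.} We work in the unit-cost RAM model with $Q$ and $\T$ fixed. All numbers in our algorithms have $\bigO(\log|\D|)$ bits. The notation $\softO$ suppresses one factor $\log|\D|$.

\begin{proposition}[\cite{KO}]\label{prop:KO}
Given $(Q,\T,\D)$, we have $J=P_1\Join\dots\Join P_k$ and $N=\bigO(|\D|^{\fhtw(\T)})$. The relations $P_i$ can be computed in time $\softO(|\D|^{\fhtw(\T)})$. Every cover has size between $\max_i|P_i|$ and $N$.
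\end{proposition}

Within the same time we group $P_i$ and $P_j$ by their values on $B_i\cap B_j$, for all adjacent nodes $i,j$. Any item can then be extended to a result tuple in constant time.

\head{Weightings.} A \emph{weighting} $w$ assigns nonnegative reals to the items. It is \emph{consistent} if, for all adjacent $i,j$ and every tuple $s$ over $B_i\cap B_j$, the items of $i$ that agree with $s$ have the same total weight as the items of $j$ that agree with $s$. Its \emph{size} $|w|=\sum_{t\in P_i}w(i,t)$ then does not depend on $i$. The \emph{load} of a function $\gamma:J\to\mathbb R_{\ge0}$ assigns to each item the sum of $\gamma$ over the tuples that contain it. Loads are consistent. The converse is the well-known gluing property of acyclic schemas~\cite{Vorobev,AK}.

\begin{restatable}{lemma}{LemGlue}\label{lem:glue}
Every consistent weighting $w$ is the load of a function $\gamma:J\to\mathbb R_{\ge0}$ with $\sum_x\gamma(x)=|w|$. If $w$ is integral and vanishes on $z$ items, a cover of size at most $|w|+z$ can be computed from the grouped relations $P_i$ in time $\bigO(N+|w|)$.
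\end{restatable}

\section{Size Bounds for Smallest Covers}\label{sec:size}

In this section we compare $\tau$ with its fractional relaxation. We begin by showing that both bounds in Proposition~\ref{prop:KO} can be far from $\tau$.

\begin{example}\label{ex:plans}
Let $Q$ be the join of the $k=2m$ relations $R_i(A_i,C_i)$ and $S_i(C_i,E_i)$ for $i\in[m]$. Let $R_i=\{(1,1),(1,2)\}$ and $S_i=\{(1,1)\}\cup(\{2\}\times[n])$. The result is a product of $m$ relations of size $n+1$, so $\tau=n+1$.

Consider the cover-join plan of~\cite{KO} that adds $R_1,S_1,R_2,S_2,\dots$ in turn and takes a smallest cover of each binary join. When it adds $R_i$, it may give the value $C_i=2$ to one row only. That row is then repeated $n$ times for $S_i$. The final cover has $2+m(n-1)$ rows, which is about $\frac k2\tau$ for large $n$.

For the lower bound in Proposition~\ref{prop:KO}, join the relations $R_i(A,C_i)=([k]\times\{1\})\cup(\{i\}\times[n])$ for $i\in[k]$. Each has $n+k-1$ tuples, but every $A$-value needs $n$ rows, so $\tau=kn$.
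\end{example}

\begin{definition}[Fractional Covers]
A \emph{fractional cover} is a function $\gamma:J\to\mathbb R_{\ge0}$ whose load is at least $1$ on every item. We write $\tau^*$ for the least value of $\sum_x\gamma(x)$.
\end{definition}

By Lemma~\ref{lem:glue}, $\tau^*$ is the least size of a consistent weighting $w\ge1$, and $\tau$ is the least size of an integral one. Moreover, $\max_i|P_i|\le\tau^*\le\tau\le N\le k\tau^*$.

\begin{restatable}{theorem}{ThmSize}\label{thm:size}
Let $k\ge2$.
\begin{enumerate}
\item[(i)] For every $(Q,\T,\D)$ with $k$ bags, $\tau^*\le\tau\le\big(2+(32\ln k)^{1/3}\big)\,\tau^*$.
\item[(ii)] There are an acyclic query with $k$ binary relations and arbitrarily large databases for which $\tau\ge2^{-8}(\log_2k)^{1/3}\,\tau^*$.
\end{enumerate}
\end{restatable}

For the upper bound, we view the rows of a cover as tokens that travel down the decomposition. The tokens that agree on a separator are pooled and then shared among the matching tuples of the next bag, in proportion to their fractional weights.

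\begin{definition}[Rounding Process]
A \emph{rounding process of density $\lambda>0$} acts on piles. Each pile has a fixed real weight of at least $1$ and holds some tokens. Initially, a pile of weight $w$ holds at least $\lambda w$ tokens. A sequence of operations, fixed in advance, is then applied.
\begin{itemize}
\item A \emph{union} replaces several piles by one, adding their weights and their tokens.
\item A \emph{division} replaces a pile of weight $w_1+w_2$ with $n$ tokens by two piles of weights $w_1,w_2\ge1$. The first receives $nw_1/(w_1+w_2)$ tokens, rounded up or down with fresh randomness so that the expectation is preserved. The second receives the rest.
\end{itemize}
\end{definition}

\begin{restatable}{lemma}{LemTail}\label{lem:tail}
At the end of a rounding process of density $\lambda$, each pile is empty with probability at most $\exp(-\lambda^3/32)$.
\end{restatable}

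Density $(32\ln k)^{1/3}$ therefore misses at most $N/k\le\tau^*$ items in expectation, and we can afford one extra row for each of them.

The lower bound has to exclude every integral solution, however it is found. We design a game in which an adversary unites and divides piles, and a player decides how the tokens are shared. Fractionally, $\bigO(g)$ tokens keep every pile at level $1$. Against $\bigO(g^2)$ indivisible tokens, the adversary forces an empty pile with $\bigO(g^3)$ binary decisions. The tree of these decisions becomes the query.

\section{Computing Near-Minimum Covers}\label{sec:approx}

\subsection{The Algorithm}

We first need a good fractional cover. We maintain a distribution on $J$ that is a product of one factor per bag, so that its load can be computed in time linear in $N$.

\begin{restatable}{lemma}{LemLP}\label{lem:lp}
From the grouped relations $P_i$, a consistent weighting $w\ge1$ with $|w|\le18\tau^*$ can be computed in time $\bigO(N\log|\D|)$.
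\end{restatable}

We then arrange the rounding process so that all piles have bounded weight. Each random choice now affects only a bounded number of piles and can be fixed deterministically in constant time. This gives our main result.

\begin{restatable}{theorem}{ThmMain}\label{thm:main}
Given a natural join query $Q$, a decomposition $\T$ of $Q$ with $k\ge2$ bags, and a database $\D$, a cover of $Q(\D)$ over $\T$ of size $\bigO((\log k)^{1/3})\cdot\tau^*$ can be computed deterministically in time $\softO(|\D|^{\fhtw(\T)})$. The constant in the size bound is absolute.
\end{restatable}

The output is a cover in the sense of~\cite{KO}. Its size is therefore also at most $N$, and the enumeration and aggregation results of that paper apply to it.

\subsection{Hardness of Approximation}

Theorem~\ref{thm:size}(ii) only limits guarantees that are stated in terms of $\tau^*$. The next theorem applies to all polynomial-time algorithms.

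\begin{restatable}{theorem}{ThmHard}\label{thm:hard}
There is $\delta>0$ such that for every sufficiently large $k$ there is a fixed acyclic query with $k$ binary relations for which it is NP-hard, given $\D$, to compute a cover of size at most $(\log k)^\delta\cdot\tau$.
\end{restatable}

A direct encoding of set cover loses its gap, because every tuple that represents an available choice must itself be covered. We overcome this with a gadget that is cheap to cover and passes on many tokens only if its input exceeds a high threshold. Below the threshold, rounding errors divert most of the tokens.

\section{Computing Smallest Covers}\label{sec:exact}

We now ask for which decompositions the optimum itself can be found.

\begin{definition}[Linear Decompositions]
A decomposition is \emph{linear} if its distinct inclusion-maximal bags can be ordered so that the bags containing any one attribute are consecutive.
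\end{definition}

\begin{restatable}{theorem}{ThmExact}\label{thm:exact}
Let $\T$ be a decomposition.
\begin{enumerate}
\item[(i)] If $\T$ is linear, then for every query $Q$ with decomposition $\T$ and every database $\D$ we have $\tau=\tau^*$, and a smallest cover can be computed deterministically in time $|\D|^{\fhtw(\T)+o(1)}$.
\item[(ii)] Otherwise, computing $\tau$ is NP-hard for the fixed acyclic query with one relation per bag of $\T$.
\end{enumerate}
\end{restatable}

\begin{example}
The join trees of path queries, of Cartesian products, and of both queries in Example~\ref{ex:plans} are linear. The join tree of $R(A,B,C)\Join S_1(A,A')\Join S_2(B,B')\Join S_3(C,C')$ is not, so minimization is NP-hard already for this query.
\end{example}

\section{Near-Minimum Covers for Functional Aggregate Queries}\label{sec:faq}

Let $\varphi$ be a functional aggregate query~\cite{FAQ} of FAQ-width $\mathsf{faqw}(\varphi)$. Kara and Olteanu eliminate its bound attributes and write the result as a product of \emph{bag functions} over a decomposition $\T$ of the free attributes. They compute the listings of these functions, of size $\bigO(|\D|^{\mathsf{faqw}(\varphi)})$, in time $\softO(|\D|^{\mathsf{faqw}(\varphi)})$. A cover of $\varphi(\D)$ is defined as a cover of the acyclic join of the listings.

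The value column of each listing is determined by its other columns. We can thus drop it, apply our algorithms, and restore it afterwards.

\begin{corollary}[Theorems~\ref{thm:main} and~\ref{thm:exact}]
Fix such bag functions over a decomposition $\T$ with $k\ge2$ bags. A cover of $\varphi(\D)$ within a factor $\bigO((\log k)^{1/3})$ of the smallest cover for these functions can be computed in time $\softO(|\D|^{\mathsf{faqw}(\varphi)})$. If $\T$ is linear, a smallest one can be computed in time $|\D|^{\mathsf{faqw}(\varphi)+o(1)}$.
\end{corollary}

\section{Conclusion}

The time needed to compute an arbitrary cover suffices, in data complexity, to compute one that is within $\bigO((\log k)^{1/3})$ of the optimum on every database. Unless $\mathrm P=\mathrm{NP}$, the best factor achievable in polynomial time for all queries with $k$ bags is $(\log k)^{\Theta(1)}$. Its exponent remains open, and any improvement over $1/3$ needs a stronger lower bound than $\tau^*$. We also leave open the exact complexity for individual cyclic queries with non-linear decompositions, whose bag relations cannot be chosen freely.

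\appendix

\section{Further Preliminaries}

The following notions are used in the proofs of Theorems~\ref{thm:size}(ii) and~\ref{thm:hard}.

\head{Pile Trees.} A \emph{pile tree} is a rooted tree in which each node carries a nonempty finite set of piles. Each edge carries a surjection, either from the piles of the parent onto those of the child (the edge \emph{unites}) or in the other direction (the edge \emph{divides}). Identity maps are allowed. When we describe an edge, the piles that we do not mention are carried over unchanged.

A pile tree with $k$ edges defines an acyclic query with one attribute per node and one binary relation per edge. The query depends only on the underlying tree. The database assigns to each edge the graph of its surjection. Since the maps are onto, every tuple of the database extends to a result tuple.

A \emph{filling} assigns a nonnegative number to every pile so that, on each edge, the number on an image pile is the sum over its preimages. Its \emph{size} is the sum at the root. It is \emph{full} if all numbers are at least $1$. Giving each tuple $(p,\text{image of }p)$ the number on $p$ turns a filling into a consistent weighting. Conversely, the sums of a function $\gamma:J\to\mathbb R_{\ge0}$ over the individual attribute values form a filling. By Lemma~\ref{lem:glue}, $\tau^*$ is therefore the least size of a full filling, and $\tau$ is the least size of a full integral filling.

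Sums of fillings are fillings. In particular, by adding a result tuple we can raise any one root pile by $1$ without changing the other root piles or lowering any number. Surplus tokens at the root are thus harmless.

\head{Chains.} A \emph{chain} at a node is an order $p_1,\dots,p_r$ of its piles together with points $(x_i,U_i)$ for $0\le i\le r$. Here $x_0=U_0=0$, the $x_i$ are increasing reals, and the $U_i$ are integers. Pile $p_i$ has \emph{width} $x_i-x_{i-1}$ and \emph{rise} $U_i-U_{i-1}$, and its \emph{slope} is rise divided by width. For a filling, $F_i$ is the sum on $p_1,\dots,p_i$. The filling is \emph{below} the chain if $F_i\le U_i$ for all $i$.

We grow pile trees with two moves.
\begin{itemize}
\item A \emph{merge} at $i$, where $0<i<r$, unites $p_i$ and $p_{i+1}$ and deletes point $i$. It has one outcome.
\item A \emph{split} applies to a pile $p_i$ of width $w$ and rise $n\ge1$. Let
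\[
m_1=\lfloor(n-1)/2\rfloor,\qquad m_2=n-1-m_1,\qquad \theta_a=(m_a+\tfrac12)/n\quad(a=1,2).
\]
We divide $p_i$ into two piles $p^1,p^2$ and attach two children by identity edges. These are the two outcomes. In outcome $a$, the pile $p^a$ precedes the other part, and the point between them is $(x_{i-1}+\theta_aw,\;U_{i-1}+m_a)$.
\end{itemize}
Since $\theta_1+\theta_2=1$, the pile $p^a$ has width $\theta_aw$ in both outcomes. The new point lies exactly $\frac12$ below the old segment. We also have
\begin{equation}\label{eq:split}
\tfrac n2-1\le m_a\le\tfrac n2,\qquad \theta_a\ge\tfrac14,\qquad|\theta_a-\tfrac12|\le\tfrac1{2n}.
\end{equation}

\begin{lemma}\label{lem:moves}
Consider a merge or a split.
\begin{enumerate}
\item[(a)] An integral filling that is below the chain before the move is below the chain in some outcome.
\item[(b)] Let $\beta\ge0$. Nonnegative integers on the piles that satisfy $F_i\ge U_i+\beta x_i$ for all $i$ before the move can be extended to an integral filling that satisfies these inequalities in every outcome.
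\end{enumerate}
\end{lemma}
\begin{proof}
Only the new point of a split needs attention.

(a) Let $p^a$ hold $n_a$ tokens. If both outcomes fail, integrality gives $F_{i-1}+n_a\ge U_{i-1}+m_a+1$ for $a=1,2$. Adding the two inequalities yields $F_{i-1}+F_i\ge U_{i-1}+U_i+1$, a contradiction.

(b) Give $p^1$ an integer nearest to $\theta_1(F_i-F_{i-1})$, and give $p^2$ the rest. In outcome $a$, the new prefix sum is at least $(1-\theta_a)F_{i-1}+\theta_aF_i-\frac12$. The new point is the same convex combination of points $i-1$ and $i$, lowered by $\frac12$.
\end{proof}

\section{Missing Proofs of Section~\ref{sec:prelim}}

\subsection{Proof of Lemma~\ref{lem:glue}}
\LemGlue*

\step{Gluing.} Root $\T$, start with $\gamma=w$ on the root bag, and add the bags from the top down. A new bag $B_j$ with parent $B_i$ meets the earlier attributes exactly in $B_i\cap B_j$. For a tuple $s$ over this set, let $\sigma$ be the common total weight from the definition of consistency. If a partial tuple $x$ and a tuple $t\in P_j$ agree with $s$, give $x\Join t$ the value $\gamma(x)w(j,t)/\sigma$, or $0$ if $\sigma=0$. This keeps the earlier loads and gives $(j,t)$ the load $w(j,t)$. The final tuples lie in $P_1\Join\dots\Join P_k=J$.

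\step{The integral case.} We keep a list of $|w|$ partial rows instead. Exactly $\sigma$ of them agree with $s$, and we extend $w(j,t)$ of these by $t$. At the end we add one result tuple for each item of weight zero.

We then count, for each item, the rows that contain it. In one pass we delete each row all of whose items have current count at least $2$, updating the counts as we go. No item is lost, and every surviving row is the only one to contain some item. The survivors form a cover. \qed

\section{Missing Proofs of Section~\ref{sec:size}}

\subsection{Proof of Lemma~\ref{lem:tail}}
\LemTail*

\step{The error as a sum.} Fix a final pile, of weight $\omega$. We assign a deterministic value $f\in[0,1]$ to every pile, going backwards in time. At the end, the fixed pile has value $1$ and the others have value $0$. The piles that enter a union get the value of the union. A pile divided into parts of weights $w_1,w_2$ and values $f_1,f_2$ gets the value $\bar f=(w_1f_1+w_2f_2)/(w_1+w_2)$. Then $\sum_pw_pf_p=\omega$ at all times, where $p$ ranges over the current piles.

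Let $n_p$ be the number of tokens on $p$. The sum $\sum_pn_pf_p$ starts at $\lambda\omega$ or more and ends at the number $X$ of tokens on the fixed pile. Unions do not change it. A division changes it by $\xi(f_1-f_2)$, where $\xi$ is the rounding error of part $1$. We name the parts so that $f_1\ge f_2$. Given the past, $\xi$ has mean zero and lies in an interval of length $1$, so $|\xi|\le1$.

Let $h=4\omega/\lambda$. For each division write $f_1-f_2=b+c$, where
\[
b=\max(f_1,h)-\max(f_2,h)\ge0,\qquad c=\min(f_1,h)-\min(f_2,h)\ge0 .
\]
Summing over all divisions, we obtain
\begin{equation}\label{eq:X}
X\ge\lambda\omega-\sum b+\sum\xi c .
\end{equation}

\step{The bound $\sum c^2\le4\omega h$.} Let $\phi(z)=\int_0^z\min(u,h)\,du$. Its derivative is nondecreasing and $1$-Lipschitz. For $z,z_0\ge0$ put $d=|\phi'(z)-\phi'(z_0)|\le|z-z_0|$. Then
\[
\phi(z)-\phi(z_0)-\phi'(z_0)(z-z_0)\ge d^2/2 .
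\]
Indeed, the left side is the integral of $|\phi'(u)-\phi'(z_0)|$ over the interval between $z_0$ and $z$, and this integrand is at least $\max(0,d-|z-u|)$.

We apply this with $z_0=\bar f$ and $z=f_1,f_2$. The corresponding numbers $d_1,d_2$ sum to $c$, and the linear terms cancel in the weighted sum. As $w_1,w_2\ge1$,
\[
w_1\phi(f_1)+w_2\phi(f_2)-(w_1+w_2)\phi(\bar f)\ge(d_1^2+d_2^2)/2\ge c^2/4 .
\]
The potential $\sum_pw_p\phi(f_p)$ thus grows by at least $c^2/4$ at a division and is unchanged by a union. It is nonnegative at the start and equals $\omega\phi(1)\le\omega h$ at the end. The bound follows.

\step{The bound $\sum b\le2\omega^2/h$.} Let $R=\omega/h$, and let $m(z)$ be the total weight of the current piles with value greater than $z$. For $z\ge h$ we have $m(z)\le R$. Define
\[
G(m)=2Rm-m^2,\qquad\Psi=\int_h^\infty G(m(z))\,dz .
\]
The potential $\Psi$ is nonnegative, is unchanged by unions, and is at most $2R\omega$ at the end. It suffices to show that a division raises it by at least $b$.

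Let $o(z)$ be the part of $m(z)$ that comes from piles not involved in the division. It is nonincreasing in $z$. There are three cases.
\begin{itemize}
\item $f_1\le h$. Then $b=0$ and $\Psi$ is unchanged.
\item $\bar f\le h<f_1$. The integrand changes only on $[h,f_1)$, where $m$ grows from $o(z)$ to $o(z)+w_1\le R$. There $G$ grows by $w_1(2R-2o(z)-w_1)\ge w_1^2\ge1$. So $\Psi$ grows by at least $f_1-h=b$.
\item $\bar f>h$. Put $A=2R-2o(\bar f)-2w_1$. Since $o(\bar f)+w_1+w_2\le R$, we have $A\ge2w_2$. On $[\bar f,f_1)$, $m$ grows from $o(z)$ to $o(z)+w_1$, and $G$ grows by at least $w_1(A+w_1)$. On $[\max(f_2,h),\bar f)$, $m$ falls from $o(z)+w_1+w_2$ to $o(z)+w_1$, and $G$ falls by at most $w_2(A-w_2)$. Let $e=w_1(f_1-\bar f)=w_2(\bar f-f_2)$. The net growth of $\Psi$ is at least
\[
e(A+w_1)-e(A-w_2)=w_1w_2(f_1-f_2)\ge b .
\]
\end{itemize}

\step{The tail bound.} By the choice of $h$, we have $\sum b\le\lambda\omega/2$ and $\sum c^2\le16\omega^2/\lambda$. By~\eqref{eq:X}, $X=0$ implies $\sum\xi c\le-\lambda\omega/2$. The terms $\xi c$ are martingale differences, each confined, given the past, to an interval of deterministic length $c$. The Azuma--Hoeffding inequality gives
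\[
\Pr[X=0]\le\exp\Big(-\frac{2(\lambda\omega/2)^2}{16\omega^2/\lambda}\Big)=\exp(-\lambda^3/32).
\]
This proves the lemma. \qed

\subsection{Proof of Theorem~\ref{thm:size}}
\ThmSize*

\step{Proof of statement (i).} Take a consistent weighting $w\ge1$ of size $\tau^*$, and let $\lambda=(32\ln k)^{1/3}$. Root $\T$ and regard each item $v$ as a pile of weight $w(v)$. Each item of the root receives $\lceil\lambda w(v)\rceil$ tokens. This makes at most $(\lambda+1)\tau^*$ tokens in total.

Consider a node $j$ with parent $i$. For each tuple $s$ over $B_i\cap B_j$, unite the items of $i$ that agree with $s$. Then divide off, one at a time, the items of $j$ that agree with $s$. Consistency ensures that the weights match, and all weights are at least $1$. The token counts at $i$ are reused for each child of $i$.

The counts form an integral consistent weighting. The operations along the path from the root to any node form a rounding process of density $\lambda$. By Lemma~\ref{lem:tail}, the expected number of empty items is at most $N/k\le\tau^*$. For some outcome, Lemma~\ref{lem:glue} therefore gives a cover of size at most $(\lambda+2)\tau^*$.

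\step{Construction for statement (ii).} Let $g\ge1$ be an integer, $W=512g$ and $L=gW$. The root has one pile, with the chain $(0,0),(W,L)$. At the root and at every outcome we apply the first applicable rule.
\begin{enumerate}
\item If $U_1\le0$, stop.
\item If some $p_{i+1}$ has slope at most that of $p_i$, merge at $i$.
\item If some pile has width at least $4$, split it.
\item Merge at a point where the slope increases least.
\end{enumerate}
When rule 3 or 4 is used, the slopes are positive and strictly increasing. In particular all rises are at least $1$, so the split is defined. By~\eqref{eq:split}, all widths remain at least $1$.

\step{Size of the tree.} Consider the signed area under the chain, which is initially $WL/2$. Splitting a pile of width $w\ge4$ lowers it by $w/4\ge1$. Merging piles of widths $w,w'$ at a point where the slope increases by $\sigma$ changes it by $\sigma ww'/2$. Hence rule 2 does not raise the area.

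In rule 4, all widths lie in $[1,4)$, so there are $r\ge W/4+1$ piles. If $\sigma$ is the least increase, then $p_i$ has slope, and hence rise, at least $(i-1)\sigma$. Thus $L\ge\sigma r(r-1)/2\ge\sigma W^2/32$, which gives $\sigma\le1/16$. The area grows by at most $1/2$.

On any path from the root, the merges never outnumber the splits. Just before the $s$-th split, the area is therefore at most $WL/2-(s-1)/2$. It is also positive, so $s\le WL=2^{18}g^3$. The tree is thus finite, with at most $2^{WL}$ leaves and depth at most $3WL$. It has at most $2^{2^{20}g^3}$ edges.

\step{The gap.} The widths form a full filling of size $W$, so $\tau^*\le W$. An integral filling of size at most $L$ is below the chain at the root. By Lemma~\ref{lem:moves}(a), it is below the chain at some leaf. There $F_1\le U_1\le0$, so the filling is not full. Hence $\tau>L\ge g\tau^*$.

Given $k$, take $g=\lfloor(2^{-20}\log_2k)^{1/3}\rfloor$ and pad the tree to $k$ edges with identity edges. If $g=0$, take any pile tree with $k$ edges. In both cases $\tau/\tau^*\ge\max(1,g)\ge2^{-8}(\log_2k)^{1/3}$. A disjoint union of copies of the database multiplies $\tau$ and $\tau^*$ by the number of copies, so the databases can be arbitrarily large. \qed

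\section{Missing Proofs of Section~\ref{sec:approx}}

\subsection{Proof of Lemma~\ref{lem:lp}}
\LemLP*

\step{Construction.} We work in phases. Each phase has a parameter $M$, initially $\max_i|P_i|\le\tau^*$. It keeps an integer $y_v$ for each item $v$, starting from $0$. Let $y(x)$ be the sum of $y_v$ over the items contained in $x$, and let
\[
Z=\sum_{x\in J}(1+1/k)^{y(x)} .
\]
Let $\mu$ be the load of the probability distribution $x\mapsto(1+1/k)^{y(x)}/Z$, and let $S=\{v:\mu(v)<1/(8M)\}$.

If $|S|\le M$, we return $8M\mu$ plus the load of one result tuple for each item of $S$. This is a consistent weighting $w\ge1$ of size at most $9M$. Otherwise we perform an \emph{update}: we add $1$ to $y_v$ for all $v\in S$, and repeat. After more than $4k\lceil\log_2|J|\rceil$ updates, we double $M$ and start a new phase.

\step{A phase with $M\ge\tau^*$ returns.} For $0\le u\le k$ we have $(1+1/k)^u\le e^{u/k}\le1+2u/k$. Each result tuple contains at most $k$ items of $S$. An update therefore multiplies $Z$ by at most
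\[
1+\frac2k\sum_{v\in S}\mu(v)\le\exp\Big(\frac{|S|}{4kM}\Big).
\]
With $Y=\sum_vy_v$, this gives $\ln Z\le\ln|J|+Y/(4kM)$.

An optimal fractional cover $\gamma$ satisfies $\sum_x\gamma(x)y(x)\ge Y$, so some $x$ has $y(x)\ge Y/M$. Since $\ln(1+1/k)\ge1/(2k)$, we get $\ln Z\ge Y/(2kM)$. Together, the two bounds give $Y\le4kM\ln|J|$. Each update adds more than $M$ to $Y$, so there are at most $4k\ln|J|$ updates. Consequently the final value of $M$ is below $2\tau^*$, and $|w|\le18\tau^*$.

\step{Construction time.} There are $\bigO(\log 2k)$ phases, each with $\bigO(\log|\D|)$ updates. The summand of $Z$ is a product of one factor per bag. Hence $Z$ and $\mu$ are obtained by one upward and one downward sum-product pass over $\T$, in time $\bigO(N)$. The pass with $y=0$ gives $|J|$. As $y_v=\bigO(\log|\D|)$, scaling the factors by a common power of $k$ makes them integers with $\bigO(\log|\D|)$ bits. The values of $w$ have a common denominator of this length. \qed

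\subsection{Proof of Theorem~\ref{thm:main}}
\ThmMain*

We compute the relations $P_i$ by Proposition~\ref{prop:KO} and a weighting $w$ by Lemma~\ref{lem:lp}. Let $\lambda=(32\ln k)^{1/3}$ and root $\T$.

\step{A process with bounded piles.} Cut each item $v$ into \emph{cells} of total weight $4w(v)$. All its cells have weight $4$, except for one whose weight lies in $[4,8)$. Each node has at most $|w|$ cells. A root cell of weight $u$ receives $\lceil\lceil\lambda\rceil u\rceil$ tokens, for a total of at most $(4\lambda+5)|w|$.

Consider a node, its parent, and a tuple $s$ over their common attributes. Lay out the parent cells that agree with $s$ as consecutive intervals, with lengths equal to their weights. Lay out the child cells that agree with $s$ in the same way. By consistency, the two layouts fill the same interval.

In each child cell $[a,a')$ we choose a \emph{cut}, either $a+1$ or $a+3$, at distance at least $1$ from all endpoints of parent cells. One of the two choices works, since otherwise two parent endpoints would lie in the open interval $(a,a+4)$. Cuts are also at distance at least $1$ from all child endpoints. Consecutive cuts are between $2$ and $10$ apart.

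The cuts partition the interval into \emph{windows}. We divide the parent cells at the cuts and unite the fragments within each window. We then divide the windows at the child endpoints and unite the fragments within each child cell. Every pile that occurs has weight between $1$ and $10$.

Lemma~\ref{lem:tail} applies along each path from the root. The expected number of empty cells is therefore at most $k|w|\exp(-\lambda^3/32)=|w|$.

\step{Derandomization.} Each union has at most ten inputs, and a token passes through a bounded number of operations between a node and its child. Thus the count of a cell depends on a number of divisions that is bounded in terms of $k$. Likewise, each division influences a number of cells that is bounded in terms of $k$.

We fix the divisions in the order in which they occur. When a division is reached, its input count is known and it has at most two possible results. We take one that minimizes the conditional expectation of the number of empty cells. Only the cells it influences matter for this comparison. For each of them, the conditional probability of being empty is found by enumerating the results of the unfixed divisions on which it depends.

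For fixed $k$, this takes constantly many operations on numbers with $\bigO(\log|\D|)$ bits. There are $\bigO(|w|)=\bigO(N)$ divisions. The conditional expectation never increases, so at most $|w|$ cells are empty in the end.

\step{Size and time.} Adding up the counts of the cells of each item gives an integral consistent weighting that vanishes on at most $|w|$ items. Lemma~\ref{lem:glue} turns it into a cover of size at most $(4\lambda+6)|w|\le18(4\lambda+6)\tau^*$. After the computation of the $P_i$, the total time is $\bigO(N\log|\D|)$. \qed

\subsection{Proof of Theorem~\ref{thm:hard}}
\ThmHard*

We reduce from Label Cover. An instance is a $d$-regular bipartite graph with a map $\pi_e:[q]\to[q]$ for each edge $e=(u,v)$. A labelling of the vertices satisfies $e$ if $\pi_e$ maps the label of $u$ to the label of $v$.

We use the following standard result. For every $0<\varepsilon<1/2$ there are $q,d\le(1/\varepsilon)^{\bigO(1)}$ such that it is NP-hard to distinguish satisfiable instances from instances in which no labelling satisfies more than an $\varepsilon$-fraction of the edges. It follows from the PCP theorem~\cite{ALMSS} by parallel repetition~\cite{Raz} of the game for 3SAT-5~\cite{Feige}, with vertices duplicated to make the degrees equal.

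The basic building block is the following pile tree, which we call a \emph{stage}.

\begin{lemma}\label{lem:stage}
Let $r\ge512$ be a power of two. There is a pile tree with $2^{\bigO(r^3)}$ nodes, one root pile (the input), and a designated pile at each leaf (the output), with the following properties.
\begin{enumerate}
\item[(a)] In every integral filling with input at most $2r^2$, some output is at most $2(r/2)^2$.
\item[(b)] For every integer $z\ge1$, any integer input of at least $rz$ extends to a full integral filling in which all outputs are at least $rz/4$.
\item[(c)] For every real $\kappa\ge2$, any integer input of at least $2\kappa r^2+r$ extends to an integral filling in which all outputs are at least $2(1.01\kappa)(r/2)^2+r/2$.
\end{enumerate}
\end{lemma}

\begin{proof}
\step{Construction.} Divide the input into $r$ piles. Attach one child for each of the $r!$ orders of these piles, with the chain $x_i=U_i=2ri$. A \emph{step at $i$} is a merge at $i$ followed by a split of the merged pile. It moves point $i$ and no other point.

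Let $E_i=x_i-U_i$ and $y_i=i(r-i)/8$. As long as $E_i<y_i$ for some $i$, we perform a step at an index that maximizes $y_i-E_i$. This index lies strictly between $0$ and $r$, since $E_i=y_i=0$ at both ends. When no such $i$ is left, let $j$ be the largest index with $U_j\le r^2/2$. We unite the first $j$ piles into the output.

\step{Invariants.} First, $U_i\le2ri$ for all $i$. This is preserved because, by~\eqref{eq:split}, the new $U_i$ is at most the mean of $U_{i-1}$ and $U_{i+1}$.

Second, any $a$ of the $r$ rises sum to at least $\psi(a)=ra+a^2$. This holds initially. After a step, we only need to check sets that contain exactly one of the two new piles. Let $n$ be the rise of the merged pile, and let $\Sigma$ be the sum of the other $a-1$ rises in the set. By~\eqref{eq:split}, the new sum is at least
\[
\Sigma+\tfrac n2-1=\tfrac12\big(\Sigma+(\Sigma+n)\big)-1\ge\tfrac12\big(\psi(a-1)+\psi(a+1)\big)-1=\psi(a).
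\]
All rises together sum to $2r^2$. Taking $a=1$ and $a=r-1$ shows that each rise lies between $r$ and $3r$. Hence $n\ge2r$ in every step, and the split is defined.

\step{Termination.} A step at $i$ replaces $E_i$ by $(1-\theta)E_{i-1}+\theta E_{i+1}+\frac12$, where $|\theta-\frac12|\le1/(4r)$. The mean of $y_{i-1}$ and $y_{i+1}$ is $y_i-\frac18$, and they differ by at most $r/4$. Hence
\[
(1-\theta)y_{i-1}+\theta y_{i+1}\ge y_i-\tfrac3{16}.
\]
By the choice of $i$, we have $E_{i\pm1}\ge y_{i\pm1}-(y_i-E_i)$. So the step raises $E_i$ by at least $5/16$. Since $E_i$ starts at $0$ and $y_i\le r^2/32$, every path has $\bigO(r^3)$ steps. This gives the bound on the number of nodes.

At a leaf, the invariants give $r/4\le j\le r/2$. Consequently
\begin{equation}\label{eq:leaf}
r^2/2-3r\le U_j\le r^2/2,\qquad E_j\ge y_j\ge3r^2/128 .
\end{equation}

\step{Property (a).} Go to the child that orders the $r$ piles by nondecreasing count. The filling is below its chain. By Lemma~\ref{lem:moves}(a), some leaf has output $F_j\le U_j\le r^2/2$.

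\step{Property (b).} Put $z$ tokens on each of the $r$ piles, and give $z$ tokens to each part in every step. The output is $jz\ge rz/4$. Surplus input is harmless.

\step{Property (c).} Put at least $2\kappa r$ tokens on each of the $r$ piles. Then $F_i\ge U_i+\beta x_i$ for $\beta=\kappa-1\ge\kappa/2$. By Lemma~\ref{lem:moves}(b) and~\eqref{eq:leaf}, we can make every output at least
\[
U_j+\beta x_j=\kappa U_j+\beta E_j\ge\kappa\Big(\frac{r^2}2-3r+\frac{3r^2}{256}\Big)\ge1.01\,\kappa\,\frac{r^2}2+\frac r2 .
\]
The last inequality uses $\kappa\ge2$ and $(\frac3{256}-\frac1{200})r\ge3.44$.
\end{proof}

Now let $\alpha\ge2$ be an integer and $\varepsilon=1/(1024\alpha^2)$. Take the corresponding parameters $q,d\le\alpha^{\bigO(1)}$.

\step{Channels.} Let $s$ be the least integer with $1.01^s\ge2q$, and let $\Lambda$ be the least power of two with $\Lambda\ge\max(q,512)$. Put $r_0=2^s\Lambda$, $L=2r_0^2$ and $\ell=2\Lambda^2$. Note that $r_0\le\alpha^{\bigO(1)}$.

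A \emph{channel} is a sequence of $s$ stages with parameters $r_0,r_0/2,\dots,2\Lambda$. A copy of the next stage is attached at every leaf and takes the output there as its input. Applying Lemma~\ref{lem:stage} $s$ times gives the following.
\begin{enumerate}
\item[(A)] In every integral filling with input at most $L$, some final output is at most $\ell$.
\item[(B)] Input $L/\Lambda$ extends to a full integral filling.
\item[(C)] Input $3L$ extends to an integral filling in which all final outputs exceed $2q\ell$.
\end{enumerate}
For (B) we use $z=2r/\Lambda$ in the stage with parameter $r$. Input at least $2r^2/\Lambda$ then gives output at least $2(r/2)^2/\Lambda$. For (C) we start with $\kappa=2$ and obtain outputs of at least $2\cdot1.01^s\ell$.

\step{Disjunction gadgets.} A \emph{gadget} has $2q$ root piles, called ports. We apply a channel to the first port. At each of its leaves we apply a channel to the second port, and so on. At each final leaf we unite the outputs of all channels and divide the union into $2q\ell+1$ piles. A gadget with fewer ports, but at least one, has the same underlying tree and omits the piles of the missing channels.

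In a full integral filling, some port exceeds $L$. Otherwise, applying (A) to one channel after another would lead to a leaf where at most $2q\ell$ tokens must fill $2q\ell+1$ piles.

Conversely, suppose that each port holds $L/\Lambda$ or $L/\Lambda+3L$ tokens, and that at least one holds the larger number. We fill every channel by (B), and add the filling from (C) for the larger ports. The united output then exceeds $2q\ell$ at every leaf, so we obtain a full integral filling.

\step{The reduction.} Take a Label Cover instance with $n$ vertices. The root piles are the pairs $(v,a)$ of a vertex and a label. For every edge $e=(u,v)$ and every $A\subseteq[q]$, define
\[
S_{e,A}=\{(u,a):\pi_e(a)\in A\}\cup\{(v,b):b\notin A\}.
\]
These sets are nonempty and have at most $2q$ elements. Each pair lies in at most $d2^q$ of them. We can therefore colour the sets greedily with $2qd2^q$ colours so that sets of the same colour are disjoint.

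For each colour, we attach at the root one copy of the tree underlying the gadget. On this copy we run, side by side, one gadget for each set of that colour, with the elements of the set as ports. The remaining root piles are carried over unchanged.

The underlying tree, and hence the query, depends only on $\alpha$. It has at most $2^{\alpha^c}$ edges for an absolute constant $c$. For fixed $\alpha$, the database is computable in polynomial time.

\step{Satisfiable instances.} Fix a satisfying labelling. Put $L/\Lambda$ tokens on every pair, and $3L$ more on the $n$ pairs chosen by the labelling. Each $S_{e,A}$ contains a chosen pair: that of $u$ if the label of $v$ lies in $A$, and that of $v$ otherwise. All gadgets can thus be filled, and $\tau\le nqL/\Lambda+3Ln\le4Ln$.

\step{Instances of low value.} Suppose that there is a full integral filling of size at most $4\alpha Ln$. Let $H_v$ be the set of labels $a$ for which $(v,a)$ holds more than $L$ tokens. Then $\sum_v|H_v|\le4\alpha n$. For each edge $e=(u,v)$, the gadget of $S_{e,H_v}$ has a port above $L$. This port must be a pair $(u,a)$ with $a\in H_u$ and $\pi_e(a)\in H_v$.

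At most $n/4$ vertices have $|H_v|>16\alpha$. By regularity, they meet at most half of the edges. Choose the label of each $v$ uniformly and independently from $H_v$. Every other edge is satisfied with probability at least $(16\alpha)^{-2}$. Some labelling therefore satisfies a fraction of at least $1/(512\alpha^2)>\varepsilon$. Hence $\tau>4\alpha Ln$ for instances of value at most $\varepsilon$.

The size of a cover within a factor $\alpha$ of the optimum distinguishes the two cases. Given a large $k$, take $\alpha=\lfloor(\log_2k)^{1/c}\rfloor$ and pad the tree to $k$ edges with identity edges. The theorem follows with $\delta=1/(2c)$. \qed

\section{Missing Proofs of Section~\ref{sec:exact}}

\subsection{Proof of Theorem~\ref{thm:exact}}
\ThmExact*

\step{Proof of statement (i).} A bag that lies inside another one imposes no further condition on integral or fractional covers. We may thus replace $\T$ by the path $B_1,\dots,B_m$ of its maximal bags. Let $S_i=B_i\cap B_{i+1}$ for $0<i<m$, and let $S_0=S_m=\emptyset$.

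We build a network with a vertex $(i,s)$ for each $0\le i\le m$ and $s\in\pi_{S_i}J$. Each item $(i,t)$ becomes an arc from $(i-1,\pi_{S_{i-1}}t)$ to $(i,\pi_{S_i}t)$. Layers $0$ and $m$ have one vertex each. The consistent weightings are exactly the flows between these two vertices, and the size of a weighting is the value of the flow.

Thus $\tau^*$ is the least value of a flow with lower bound $1$ on every arc. As $\tau^*\le N$, we may impose the capacity $N$. This is a minimum-cost flow problem with integral data, so it has an integral optimum and $\tau=\tau^*$. Such a problem with $\bigO(N)$ arcs and polynomially bounded integral data can be solved exactly and deterministically in time $N^{1+o(1)}$~\cite{Flow}. Proposition~\ref{prop:KO} and Lemma~\ref{lem:glue} complete the algorithm.

\step{Structure of non-linear decompositions.} Let $G$ be the graph in which two attributes are adjacent if they share a bag. It is chordal, and its maximal cliques are the maximal bags. A graph is an interval graph exactly if its maximal cliques can be ordered so that those containing any one vertex are consecutive~\cite{GH}. Hence $G$ is not an interval graph.

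A chordal graph that is not an interval graph has an \emph{asteroidal triple}~\cite{LB}. This consists of pairwise non-adjacent vertices $A_1,A_2,A_3$ and, for each $c\in[3]$, a path $\Pi_c$ that connects the other two and avoids $A_c$ and its neighbours.

The bags that meet $\Pi_c$ form a subtree of $\T$. Any two of the three paths share an endpoint, so the three subtrees intersect pairwise. By the Helly property of subtrees, some bag $B^*$ meets all three paths. A bag that contains $A_c$ misses $\Pi_c$ and meets both other paths. In particular it contains no other vertex of the triple, and it is not $B^*$.

\step{The reduction for statement (ii).} It is NP-complete to decide whether the edges of a tripartite graph can be partitioned into triangles~\cite{Colbourn}. We may assume that every edge lies in a triangle and that the number of edges is $3m$ for some $m\ge1$. Let $\Delta$ be the set of triangles, written $(v_1,v_2,v_3)$ with $v_c$ in part $c$. Let $\deg(e)$ be the number of triangles that contain the edge $e$.

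A \emph{record} is a triangle together with integers $j_1,j_2,j_3$ such that $0\le j_c\le\deg(e_c)$, where $e_c$ is the edge opposite $v_c$. We encode a record as a tuple over all attributes. Attribute $A$ stores the list of those $v_c$ for which $A$ lies on $\Pi_c$, and $A_c$ also stores $j_c$. The relation of a bag is the projection of the set of encoded records. This database has polynomial size.

The tuples of a bag containing $A_c$ correspond to the pairs $(e,j)$, where $e$ is an edge that avoids part $c$ and $0\le j\le\deg(e)$. The tuples of $B^*$ correspond to the triangles. In every other bag, the tuple of a record is determined by its triangle.

The join consists exactly of the encoded records. Indeed, consecutive attributes of $\Pi_c$ share a bag, so in a result tuple they all store the same $v_c$. The bag $B^*$ forces $(v_1,v_2,v_3)$ to be a triangle, and a bag containing $A_c$ forces $j_c$ into its range.

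\step{Correctness.} A cover yields a multiset of triangles of the same size that uses each triangle at least once and each edge $e$ at least $\deg(e)+1$ times. Conversely, such a multiset yields a cover of at most its size, because the values $j_1,j_2,j_3$ can be assigned independently of each other.

Removing one copy of each triangle shows that $\tau-|\Delta|$ is the least number of triangles that together contain all $3m$ edges. Hence $\tau=|\Delta|+m$ if and only if the edges can be partitioned into triangles. \qed

\end{document}
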